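# Tacit Collusion through Public Viewcounts in Online Content Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Video platforms sell promotion to content providers, and they publish the viewcount of every content. We ask whether the second service undermines the first. We take the content diffusion game of De Pellegrini, Reiffers and Altman with a finite audience of $M$ viewers, unobserved promotion and public randomization. We study the least revenue of the platform over all Nash equilibria, when fees are low enough that never promoting is not an equilibrium.

If providers are identical and react only to the total viewcount, this revenue is of order $M$, however long their memory. If they may react to individual viewcounts, it is at least of order $\sqrt M$. It is exactly of that order under explicit conditions which make a promotion war credible and harmful. These conditions always hold for identical providers who do not discount. For identical providers, and for any two providers, we prove that the order is $\sqrt M$ or $M$ and determine which, apart from boundary cases.

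## I. Introduction

A provider who uploads a video can pay the platform to recommend it more often. When several videos serve the same audience, much of this money only moves views from one provider to another. The providers may then prefer a truce, but each is tempted to break it, and none can inspect the advertising accounts of the others.

They can, however, read the viewcounts. De Pellegrini, Reiffers and Altman [1] model this competition as a differential game in which feedback depends on the *sum* of the viewcounts. The reduction is natural, because the sum determines everything that can still be earned. In their symmetric equilibrium, providers promote until the sum reaches a threshold, and the platform collects an amount proportional to the audience.

Individual viewcounts also carry noisy evidence of who has been promoting. We ask: *how much of the platform's revenue survives if providers use this evidence?*

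One might expect all of it to survive. The audience is finite and nobody pays for the last viewers, so a truce should unravel from the end. We prove that for identical providers the total viewcount indeed supports no asymptotic improvement on the equilibrium of [1]. Yet when a promotion war is credible and hurts everyone, individual viewcounts and public randomization support an exact equilibrium in which the platform collects only $O(\sqrt M)$. This order cannot be improved whenever some promotion is unavoidable.

Sec. II discusses earlier work, and Sec. III gives the model. Sec. IV characterizes best responses. Sec. V treats equilibria based on the total viewcount. Sec. VI proves lower bounds on revenue, and Sec. VII constructs the collusive equilibrium. Secs. VIII and IX evaluate the conditions in examples, and Sec. X concludes.

## II. Related works

Altman [2] formulates competition for popularity as a finite stochastic game and derives the structure of equilibrium policies. Our parameters and payoffs are those of the fluid game in [1]. Doncel, Gast and Gaujal [3] observe, for games with many players, that equilibria based on punishment can disappear in a mean field limit.

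Our tools come from repeated games. Benoit and Krishna [4] showed that multiple equilibria near the end can support earlier cooperation, and Hörner and Renault [5] prove a finite horizon folk theorem under public monitoring. We use promised payoffs as a state variable [6] and move them along tangents to a ball [7]. Harrington and Skrzypacz [8] found that, when firms monitor sales, symmetric punishments can fail where asymmetric ones succeed. Theorems 1 and 3 show a similar contrast.

The closest quantitative result is due to Hörner and Takahashi [9]. For discounted repeated games with imperfect public monitoring, they obtain a square root rate of convergence to strictly individually rational payoffs. The idea that incentives force continuation payoffs to fluctuate, which drives our lower bound, appears there and in Sugaya and Wolitzky [10]. Pęski and Wiseman [11] prove a folk theorem for stochastic games with infrequent state changes. These results do not cover our game, whose state changes at every signal and never returns, and whose final stretch has unique equilibrium play.

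*Novel contributions.* Assuming that never promoting is not an equilibrium, we prove:

- for identical providers, the threshold equilibrium of [1] is asymptotically their best equilibrium based on the history of the total viewcount;
- for arbitrary providers, every equilibrium yields revenue at least of order $\sqrt M$;
- this order is attained, using public randomization, under explicit sufficient conditions;
- for identical providers or two providers, these conditions are also necessary, apart from the boundary cases left out of Corollary 1.

## III. System Model

There are $N\ge2$ providers and $M$ viewers, each of whom watches one content. Provider $i$ has popularity $\lambda_i>0$, fee parameter $\gamma_i>0$ and discount rate $p_i\ge0$. She chooses an acceleration $u_i\in[u_{\min},u_{\max}]$, where $1\le u_{\min}<u_{\max}$.

| Symbol | Meaning |
|---|---|
| $K_t$, $k$ | number of viewers left, called the *level* |
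| $b_i=\lambda_iu_i\in[\ell_i,h_i]$ | rate of provider $i$, with $\ell_i=\lambda_iu_{\min}$, $h_i=\lambda_iu_{\max}$ |
| $a$, $a_{-i}$ | $\sum_jb_j$ and $a-b_i$ |
| $L$, $H$ | $\sum_j\ell_j$ and $\sum_jh_j$ |
| $c_i$, $r_i$ | $\gamma_i/\lambda_i$ and $Mc_i/k$ |
| $\alpha_i$ | $\ell_i/(p_i+L)$ |

At level $k$, content $i$ receives a view with intensity $kb_i$, and each view lowers the level by one. The game starts at level $M$ and ends at the time $\tau$ when level $0$ is reached. We write $\Gamma_k$ for the same game started at level $k$.

### A. Game model

*Information.* The time of each view and the content viewed are public. Each view also carries an independent public mark, uniform on $[0,1]$, which can be used to run lotteries. Accelerations are not observed.

*Strategies.* A strategy is a Borel function $b_i(\omega,t)$ of the list $\omega$ of past views and the current time. Provider $i$ *promotes* when $b_i>\ell_i$. In the profiles that we construct, promotion is always at rate $h_i$. *Peace* is the profile in which nobody promotes.

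*Utilities.* A view is worth $1$, and promotion costs $M\gamma_i(u_i-u_{\min})$ per unit time. Thus
$$U_i=\mathbb E\int_0^\tau e^{-p_it}f_i(K_t,b_i)\,dt,\qquad f_i(k,b_i)=kb_i-Mc_i(b_i-\ell_i).$$
Here $K_t/M$ and $-U_i/M$ correspond to $1-x$ and $J_i$ in [1]. Peace has payoff vector $\alpha k$ in $\Gamma_k$. The platform's revenue is
$$F=\mathbb E\int_0^\tau M\sum_ic_i(b_i-\ell_i)\,dt .$$

**Problem 1.** Find the order of growth of $F_M$, the infimum of $F$ over Nash equilibria.

For a set $S\subseteq\mathcal N=\{1,\dots,N\}$, put
$$A_i(S)=L+\sum_{j\in S\setminus\{i\}}(h_j-\ell_j),\qquad \theta_i(S)=\frac{c_i}{1-\alpha_iL/A_i(S)} .$$
The answer depends on three thresholds:
$$y^*=\min_i\theta_i(\emptyset),\qquad \tilde y=\min_{|S|\ge2}\max_{i\in S}\theta_i(S),\qquad \hat y=\max_i\theta_i(\mathcal N).$$
Informally, these are the remaining audience fractions at which one provider, some group, and all providers become willing to promote, if peace is to follow. For identical providers, $1-y^*$ is the threshold $x^*$ of [1], and $\tilde y=\hat y<y^*$. For $N=2$ we also have $\tilde y=\hat y$.

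Throughout, the parameters are fixed and $M$ is large. Positive constants $C,\kappa$ depend neither on $M$ nor on the equilibrium. Norms are Euclidean, $e_j$ is the $j$-th unit vector, and $pz=(p_iz_i)_i$.

## IV. Best response analysis

### A. General strategies

Fix a profile. Let $W(\omega,t)$ be the vector of continuation payoffs, discounted to time $t$. Let $w^j(\omega,t)$ be its value just after a view of content $j$ at time $t$, averaged over the mark.

**Lemma 1.** *$W$ is the unique bounded solution, absolutely continuous in $t$ and zero at level $0$, of*
$$\dot W_i=p_iW_i-f_i(k,b_i)-k\sum_jb_j(w^j_i-W_i).\tag{1}$$
*The profile is a Nash equilibrium if and only if, for all $i$ and almost all $(\omega,t)$,*
$$b_i\text{ maximizes }b_is_i\text{ on }[\ell_i,h_i],\qquad s_i:=1-r_i+w_i^i-W_i .\tag{2}$$

*Proof.* The expected remaining duration is at most $\sum_{k\le M}1/(Lk)$, so $W$ is bounded. Conditioning on the next view gives (1). For any bounded solution $W$ and any strategy $b_i'$, Dynkin's formula gives
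$$U_i(b_i',b_{-i})=W_i(\emptyset,0)+\mathbb E'\int_0^\tau e^{-p_it}K_t\,(b_i'-b_i)s_i\,dt,$$
where $\mathbb E'$ refers to $(b'_i,b_{-i})$. Taking $b_i'=b_i$, and starting from any history, proves uniqueness. The formula also shows that (2) is sufficient. All rates are positive and bounded, so all profiles have the same null sets of $(\omega,t)$. Taking for $b_i'$ a pointwise maximizer therefore proves necessity. ∎

We omit "almost everywhere" below. We often use the following elementary fact.

**(E)** *If $x$ is bounded and absolutely continuous on $[t_0,\infty)$, and $\dot x\ge\kappa\min(x,1)$ wherever $x>0$, then $x\le0$.*

Call $W-\alpha K_t$ the *excess* over peace, and put
$$\varphi_i(k,b)=(b_i-\ell_i)(k-Mc_i)-\alpha_ik(a-L).$$

**Lemma 2.** *For any profile and any $i$, the process*
$$Z_t=e^{-p_it}(W_i-\alpha_iK_t)+\int_0^te^{-p_is}\varphi_i\,ds,$$
*stopped at $\tau$, is a martingale. At any stopping time $\sigma\le\tau$, both $\mathbb E|Z_\sigma|$ and $\mathbb E|W_i(\sigma)-\alpha_iK_\sigma|$ are at most $CF$.*

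*Proof.* The first claim follows from (1) and $\varphi_i=f_i-(p_i+a)\alpha_ik$. The excess vanishes at $\tau$, so both expectations are at most $\mathbb E\int_0^\tau|\varphi_i|\,dt$. Finally, $|\varphi_i|\le CM\sum_jc_j(b_j-\ell_j)$. ∎

### B. Play that depends only on the level

Suppose that exactly the set $S$ promotes at level $k$, and that the payoff at level $k-1$ is a constant vector $w$. Then $W_i=(f_i+akw_i)/(p_i+ak)$. The excesses $\xi_k$ at consecutive levels therefore satisfy
$$ak(\xi_k-\xi_{k-1})+p\,\xi_k=\varphi(k,b).\tag{3}$$
Define
$$T_i(k,w,S)=1-r_i-\frac{\ell_ik-p_iw_i}{p_i+A_i(S)k}.$$
Substitution gives
$$(p_i+ak)s_i=(p_i+A_i(S)k)\,T_i=(p_i+a_{-i}k)(1-r_i)-Mc_i\ell_i+p_iw_i .\tag{4}$$
So (2) holds when $T_i\ge0$ on $S$ and $T_i\le0$ off $S$. We then call $S$ *stable*.

If $r_i\le1$, the right side of (4) is nondecreasing in $S$. If $r_i>1$, it is negative, because all later flows $f_i$ are at most $\ell_ik<Mc_i\ell_i$. Hence $S\mapsto\{i:T_i>0\}$ is monotone and has a fixed point, which is stable. By induction on $k$, equilibria exist.

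Since $\ell_i-p_i\alpha_i=\alpha_iL$, we have
$$T_i(k,\alpha(k-1),S)\le \frac{c_i}{\theta_i(S)}-r_i,\quad\text{with equality if }S\subseteq\{i\}.\tag{5}$$
In particular, peace is an equilibrium of $\Gamma_k$ exactly when $k\le My^*$. Also, if $y>0$ is fixed, $k/M=y+O(\epsilon)$ and $w=\alpha k+O(\epsilon M)$, then
$$T_i(k,w,S)=\frac{c_i}{\theta_i(S)}-\frac{c_i}{y}+O(\epsilon+1/M).\tag{6}$$

**Lemma 3.** *Consider any equilibrium of any of the games $\Gamma_{k'}$, $k'\le M$.*

*i. Suppose that the payoff at level $k-1$ is a constant $w$, with $p_iw_i\le\ell_ik$ for all $i$. Let $S$ be the set of providers who promote on a non-null set at level $k$. Then $T_i(k,w,S)\ge0$ for all $i\in S$.*

*ii. At levels $k<M\min(y^*,\tilde y)$, nobody promotes and $W=\alpha k$.*

*iii. Revenue and payoffs are $O(M)$.*

*Proof.* i. By (2), replacing $b_i$ by $\ell_i$ can only increase the right side of (1). Put $m=(\ell_ik-p_iw_i)/(p_i+A_i(S)k)\ge0$. Since $\ell_i+a_{-i}\le A_i(S)$,
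$$\dot W_i\le\big(p_i+(\ell_i+a_{-i})k\big)(W_i-w_i-m).$$
By (E), $W_i\ge w_i+m$, that is, $s_i\le T_i$. Promotion requires $s_i\ge0$.

ii. Use induction on $k$. By i and (5), a nonempty $S$ would satisfy $k\ge M\max_{i\in S}\theta_i(S)\ge M\min(y^*,\tilde y)$.

iii. The expected time spent at the other levels is $O(1)$, and fees accrue at rate $O(M)$. There are at most $M$ views. ∎

A *war down to $k_0$* is the profile in which everybody promotes above level $k_0$ and nobody promotes afterwards. Define
$$d_i(y;\theta)=\frac{h_i-\ell_i}{H}\int_\theta^y\Big(\frac vy\Big)^{p_i/H}\Big(\frac{c_i}v-\frac{p_i}{p_i+L}\Big)dv .\tag{7}$$

**Lemma 4.** *Let $\max_ic_i<\theta<1$ and $k_0=M\theta+O(1)$. Let $Q_k$ be the payoff in $\Gamma_k$ of the war down to $k_0$.*

*i. $Q_{k,i}$ is nondecreasing in $k$.*

*ii. $Q_k=\alpha k-M\,d(k/M;\theta)+o(M)$, uniformly for $k_0\le k\le M$.*

*iii. If $M\hat y\le k_0\le My^*$, the war is an equilibrium.*

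*Proof.* i. The flow $f_i$ of this profile is nonnegative and increasing in the level. Thus $p_iQ_{k-1,i}$ is at most the flow at level $k$, and $Q_{k,i}-Q_{k-1,i}=(f_i-p_iQ_{k-1,i})/(p_i+ak)\ge0$.

ii. Since $H\ell_i=Lh_i$, we have $-\varphi_i(k,h)=(h_i-\ell_i)\big(Mc_i-p_ik/(p_i+L)\big)$. By (3), $-\xi_k/M$ follows the implicit Euler scheme with step $1/M$ for
$$Hy\,d_i'+p_id_i=(h_i-\ell_i)\Big(c_i-\frac{p_iy}{p_i+L}\Big),\qquad d_i(\theta)=0.$$
The solution is (7).

iii. Peace is stable up to $k_0$. Above $k_0$ we have $r_i<1$ and $w_i\ge\alpha_ik_0$. The right side of (4) is then at least $(a_{-i}+p_i\alpha_i)(k_0-M\theta_i(\mathcal N))\ge0$. ∎

**Remark 1.** For identical providers, Lemma 4 gives a range of symmetric threshold equilibria. The uniqueness stated for the fluid game in [1, Thm. 2] thus has no counterpart here, and we do not use it.

## V. Symmetric Nash Equilibria

In this section providers are identical, and we drop their index where possible. Call an equilibrium *aggregate* if its strategies ignore which contents were viewed. They may still use the times and marks of all past views. The fluid payoff of the threshold equilibrium of [1] is $\alpha-d(1;y^*)$.

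**Theorem 1 (Total viewcount).** *Let the providers be identical and $y^*<1$. In every aggregate equilibrium, all providers use the same rate and $F\ge\kappa M$. The supremum of $U_i/M$ over aggregate equilibria converges to $\alpha-d(1;y^*)$.*

*Proof.* We first prove by induction on $k$ that all providers have equal payoffs and rates. Lemma 3.ii covers the levels with $r\ge1$, so let $r<1$. By induction, and because the equilibrium is aggregate, $w_i^j=w$ depends neither on $i$ nor on $j$. For $x=W_1-W_2$, equation (1) gives
$$\dot x=(p+ak)x-k(1-r)(b_1-b_2).$$
If $x>0$, then $s_1<s_2$, so $b_1\le b_2$ and $\dot x\ge Lkx$. By (E) and symmetry, $x=0$. The equation now forces $b_1=b_2$. The same holds for every pair.

Writing $b$ for the common rate, (1) becomes
$$\dot W=pW-Mc\ell+kb\,\big[N(W-w)-(1-r)\big].\tag{8}$$
Let $Q$ be the payoff of the war down to $k_0=\lceil My^*\rceil$. We prove $W\le Q_k$ by induction. Suppose that $w\le Q_{k-1}$ and $x:=W-Q_k>0$. There are three cases.

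- If $k\le k_0$, then $1-r\le\alpha+O(1/M)\le N\alpha$. The bracket in (8) is at least $N\alpha-(1-r)+Nx>0$. Using $b\ge\ell$ gives $\dot x\ge Lkx$.
- If $k>k_0$ and $b=h$, comparison with the equation for $Q_k$ gives $\dot x\ge Hkx$.
- If $k>k_0$ and $b<h$, then $W-w\ge1-r>0$ by (2), and $W\ge\alpha My^*$ by Lemma 4.i. Hence
$$\dot x\ge p\alpha My^*-Mc\ell+(N-1)\ell(k-Mc)=(N-1)\ell(k-My^*)\ge\ell .$$

By (E), $W\le Q_k$. Lemma 4.ii gives the upper bound on $U_i/M$. The war down to $\lfloor My^*\rfloor$ is an aggregate equilibrium and attains the bound in the limit.

Finally, $c/y^*=1-\alpha>p/(p+L)$, so $d(y;y^*)>0$ for some $y\in(y^*,1)$. At level $\lfloor My\rfloor$ the excess is therefore at most $-\kappa M$. Lemma 2 gives the bound on $F$. ∎

## VI. Lower bounds on revenue

We return to arbitrary providers and strategies.

**Theorem 2.** *Let $y^*<1$.*

*i. $F_M\ge\kappa\sqrt M$.*

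*ii. If $y^*<\tilde y$ and $My^*$ is not an integer, then $F_M\ge\kappa M$.*

*iii. If $\tilde y=\hat y<y^*$ and $d_i(1;\hat y)<0$ for some $i$, then $F_M\ge\kappa M$.*

*Proof.* i. Fix an equilibrium, a provider $i$ with $\theta_i(\emptyset)=y^*$, and $y\in(y^*,1)$. Put $t_0=(1-y)/(4H)$. For $t\le t_0$, Markov's inequality gives $\mathbb P(K_t<My)\le1/4$.

Suppose that $t\le t_0$, $K_t\ge My$ and $b_i<h_i$. Then $s_i\le0$. At a view of content $i$, the mean jump of the martingale $Z$ of Lemma 2 is
$$e^{-p_it}(w_i^i-W_i+\alpha_i)\le-\eta,\qquad \eta:=e^{-p_it_0}(1-\alpha_i-c_i/y)\in(0,1).$$

Take $C$ from Lemma 2 and put $\rho=1+4CF$, so that $\mathbb P(|Z_t|>\rho)\le1/4$. The function $\psi(x)=\sqrt{x^2+\rho^2}$ has $\psi''\ge1/(12\rho)$ on $[-2\rho,2\rho]$. Hence $\psi(x+J)-\psi(x)-\psi'(x)J$, which is nonnegative and convex in $J$, is at least $\eta^2/(24\rho)$ when $|x|\le\rho$ and $J\le-\eta$.

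Apply Dynkin's formula to $\psi(Z)$, and Jensen's inequality to the marks:
$$\begin{aligned}CF\ge\mathbb E|Z_{t_0}|&\ge\mathbb E\psi(Z_{t_0})-\psi(Z_0)\\&\ge\frac{\eta^2\ell_iMy}{24\rho}\int_0^{t_0}\mathbb P\big(|Z_t|\le\rho,\ K_t\ge My,\ b_i<h_i\big)\,dt\\&\ge\frac{\eta^2\ell_iMy}{24\rho}\Big(\frac{t_0}2-\frac F{Mc_i(h_i-\ell_i)}\Big).\end{aligned}$$
So either $F\ge\kappa M$ or $F(1+F)\ge\kappa M$.

ii. Only one provider $i$ has $\theta_i(\emptyset)=y^*$, since two such providers would give $\tilde y<y^*$. Thus every nonempty $S\ne\{i\}$ has a member $j$ with $\theta_j(S)>y^*$. Below level $My^*$ there is peace, by Lemma 3.ii.

Fix a small $\epsilon>0$. We claim that at each level $My^*<k\le M(y^*+\epsilon)$, provider $i$ alone promotes, at rate $h_i$, and has nonnegative excess. By induction and (3), the continuation $w$ is constant, $w=\alpha k+O(\epsilon M)$ and $w_i\ge\alpha_i(k-1)$. Lemma 3.i and (6) show that no rival promotes.

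Equations (1) and (2) now form an autonomous equation for $W_i$, whose right side increases with slope at least $Lk$. Its only bounded solution is constant. By (4), $s_i$ has the sign of $T_i(k,w,\emptyset)\ge1-r_i-\alpha_i>0$. So $b_i=h_i$ and $\varphi_i>0$, and (3) completes the induction. Each of these levels yields revenue at least $c_i(h_i-\ell_i)/H$.

iii. Let $Q$ be the payoff of the war down to $k_0=\lceil M\hat y\rceil-1$. By Lemma 3.ii, $W=Q_k$ for $k\le k_0$. Let $k>k_0$, and suppose that $w^j_i\ge Q_{k-1,i}$ for all $j$. By (2) we may bound (1) by replacing $b_i$ with $h_i$. Lemma 4.i then gives
$$\dot W_i\le\big(p_i+k(h_i+a_{-i})\big)(W_i-Q_{k,i}).$$
By (E) and induction, $W_i\ge Q_{k,i}$ at every level. The initial excess of provider $i$ is therefore at least $\kappa M$, and Lemma 2 applies. ∎

## VII. Collusive Nash Equilibria

**Definition 1.** The providers *have a threat* if there are $\underline y\in(0,y^*)$ and $\delta>0$ with the following property. For all large $M$ and all $k\in[M\underline y,M]$, the game $\Gamma_k$ has an equilibrium whose payoff $Q_k$ satisfies $Q_{k,i}\le\alpha_ik-\delta M$ for every $i$.

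The next two lemmas are proved in the Appendix.

**Lemma 5.** *Let $y^*<1$. The providers have a threat in each of these cases:*

*a) $\hat y<y^*$, and $d_i(1;\hat y)>0$ for all $i$;*

*b) $\tilde y<y^*$ and $y^*>1-\epsilon_0$, where $\epsilon_0>0$ depends on the parameters but is unchanged when all $\gamma_i$ are multiplied by a common factor.*

**Lemma 6.** *Suppose that $y^*<1$ and the providers have a threat. There is $y_1\in(\underline y,y^*)$ such that the following holds, with $k_1=\lfloor My_1\rfloor$, for every constant $\Lambda$. There is a ball of radius $\Lambda\sqrt M$, centered at some $R_{k_1}=\alpha k_1+O(\sqrt M)$, each point of which is the payoff of a lottery over $N+2$ fixed equilibria of $\Gamma_{k_1}$. These lotteries have expected revenue $O(\sqrt M)$.*

**Theorem 3 (Square root law).** *If $y^*<1$ and the providers have a threat, then $F_M=\Theta(\sqrt M)$.*

In the equilibrium, the providers keep a vector $z$ of balances computed from the public history. No money changes hands between them. A view lowers its owner's balance by what she would gain from buying it. A provider whose balance is very high is allowed to promote alone. When a balance is very low, views trigger the threat with a small probability.

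*Proof.* By Theorem 2.i, it suffices to construct an equilibrium with $F=O(\sqrt M)$. We choose constants $\epsilon\le1/2$, $\mu$ and $\mu'$ below, in this order, and then take $M$ large. The constants $C_0,\dots,C_3$ will not depend on $\mu$ or $\mu'$. Put
$$\rho_k=\sqrt M\,(1+\mu'/M)^{M-k},\qquad\Lambda=e^{\mu'} .$$
Take $R_{k_1}$ from Lemma 6. For $k>k_1$, let $R_k$ be the payoff of peace down to level $k_1$ followed by $R_{k_1}$. Then $pR_k=k\ell-Lk(R_k-R_{k-1})$. By (3),
$$R_k=\alpha k+O(\sqrt M),\qquad R_k-R_{k-1}=\alpha+O(M^{-1/2}).$$

*Step 1: the strategies.* Start with $z=0$. At levels $k>k_1$, the promised payoff is $W=R_k+z$. Divide time into rounds, each ending at a view or after time $1/M$, whichever comes first. Let $\bar z$ be the balance at the start of the round, and set
$$q=R_k-R_{k-1}-\mu\bar z/M,\qquad g_j=1-r_j-q_j .$$
Set $\nu=\bar z/|\bar z|$ if $|\bar z|\ge\sqrt M/2$, and $\nu=0$ otherwise.

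The estimates in this step and the next hold as long as $|z|\le\Lambda\sqrt M$, which Step 3 guarantees. Since $|\alpha|<1$, we have $|q|\le1$, $q_j\ge\alpha_j/2$ and $g_j\le1$.

Call $j$ *extreme* if $\sqrt{1-\nu_j^2}<\epsilon g_j$. This implies $g_j>0$ and $\nu_j^2>3/4$, so at most one provider is extreme. Define
$$\zeta^j=-g_j\,\frac{e_j-\nu_j\nu}{1-\nu_j^2}$$
if $g_j>0$ and $j$ is not extreme, and $\zeta^j=0$ otherwise. Then
$$\nu\cdot\zeta^j=0,\qquad|\zeta^j|\le1/\epsilon,\qquad g_j+\zeta^j_j\le0\ \text{ unless $j$ is extreme}.\tag{9}$$

There are three types of round.

- *Quiet:* nobody is extreme. Nobody promotes, and $\pi=0$.
- *Payback:* $i$ is extreme and $\nu_i>0$. Only $i$ promotes, and $\pi=0$.
- *Warning:* $i$ is extreme and $\nu_i<0$. Nobody promotes, and $\pi=2/(\delta M)$.

At a view of content $j$, the balance jumps to
$$z^j=z+\mu\bar z/M+\zeta^j .$$
With probability $\pi$, play then switches for good to the equilibrium with payoff $Q_{k-1}$. Otherwise play continues, and if $k-1=k_1$ the lottery of Lemma 6 delivers $R_{k_1}+z^j$. The mark of the view decides both lotteries. Thus
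$$w^j=R_{k-1}+z^j-\pi MD^j,\qquad D^j:=(R_{k-1}+z^j-Q_{k-1})/M .$$
By Definition 1 and Lemma 3.iii, the entries of $D^j$ are at least $\delta/2$, and $|D^j|\le C_0$ with $C_0$ independent of $\epsilon$.

Between views, let $z$ move so that (1) holds. This is the linear equation
$$\dot z=pz-\frac{\mu Lk}M\,\bar z-k\sum_jb_j\zeta^j-kG,\tag{10}$$
where
$$G=\begin{cases}0&\text{in a quiet round},\\(h_i-\ell_i)\big((1-r_i)e_i-q\big)&\text{in a payback round},\\-(2/\delta)\sum_j\ell_jD^j&\text{in a warning round}.\end{cases}$$

*Step 2: the direction of $G$.* In payback and warning rounds we claim that
$$\nu\cdot G\ge0,\qquad(4\nu-\mathbf 1)\cdot G\ge\kappa .\tag{11}$$
In a payback round, $G/(h_i-\ell_i)$ has $i$-th entry $g_i$ and other entries $-q_j$. Its product with $\nu$ is at least $(\sqrt3/2-\epsilon)g_i\ge g_i/4$. Its product with $4\nu-\mathbf 1$ is therefore at least $\sum_{j\ne i}q_j$.

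In a warning round, $\nu\cdot D^j\le-\sqrt3\,\delta/4+\epsilon C_0$. Fix $\epsilon$ so that this is nonpositive. Then $\nu\cdot G\ge0$, while $-\mathbf 1\cdot G\ge L$. This proves (11).

*Step 3: the balance satisfies $|z|\le\rho_k$.* The first two terms of (10) are $O(\sqrt M)$. Hence $|\dot z|\le C_1M$ and $|z-\bar z|\le C_1$. If $|z|=\rho_k\ge\sqrt M$, then $\nu\ne0$ and $z\cdot\bar z\ge|z|^2/2$. By (9)–(11),
$$z\cdot\dot z\le\Big(\max_ip_i-\frac{\mu Ly_1}2\Big)|z|^2+C_2M .$$
Choose $\mu$ with $\mu Ly_1/2>\max_ip_i+C_2$. The right side is then negative, so $z$ cannot leave the ball between views.

Now consider a view. If $\nu=0$, then $|z^j|\le\sqrt M/2+O(1)\le\rho_{k-1}$. Otherwise $\bar z\cdot\zeta^j=0$, so $|z+\zeta^j|^2\le\rho_k^2+C_3$. It follows that $|z^j|\le\rho_k(1+(C_3+\mu)/M)$, which equals $\rho_{k-1}$ if we choose $\mu'=C_3+\mu$.

In particular, the final promise lies in the ball of Lemma 6. The strategies are well defined, and by Lemma 1 the promises are the true payoffs.

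*Step 4: incentives.* We have $s_j=g_j+\zeta_j^j-\pi MD_j^j$. By (9), $s_j\le0$ for every provider who is not extreme. An extreme provider has $s_i=g_i>0$ in a payback round, and $s_i\le g_i-1\le0$ in a warning round. So (2) holds in all rounds. It also holds in the continuation equilibria, and the profile is a Nash equilibrium.

*Step 5: revenue.* Let $\Psi(z)=4|z|^2/\sqrt M-\mathbf 1\cdot z$, which is $O(\sqrt M)$ throughout. By (10), the mean velocity of $z$, jumps included, is
$$\dot z+k\sum_jb_j(z^j-z)=-kG+O(\sqrt M).$$
Jumps have size $O(1)$ and rate $O(M)$. The expected rate of change of $\Psi$ is therefore
$$-k\big(8\bar z/\sqrt M-\mathbf 1\big)\cdot G+O(\sqrt M).$$
This is $O(\sqrt M)$ in quiet rounds. In the other rounds $8|\bar z|/\sqrt M\ge4$, so by (11) it is at most $-\kappa M$.

The expected total duration of the rounds is at most $1/(Ly_1)$. By Dynkin's formula, the expected time spent in payback and warning rounds is $O(M^{-1/2})$.

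Payback rounds yield revenue at rate $O(M)$. Warning rounds trigger the threat at rate $O(1)$, and the threat yields $O(M)$ by Lemma 3.iii. The final lottery yields $O(\sqrt M)$. Altogether, $F=O(\sqrt M)$. ∎

Combining Theorems 2 and 3 with Lemmas 3.iii and 5 gives the classification.

**Corollary 1.** *Suppose that $\tilde y=\hat y$, as holds for identical providers and for $N=2$. Put $d=\min_id_i(1;\hat y)$. Then*
$$F_M=\begin{cases}0&\text{if }y^*\ge1,\\ \Theta(\sqrt M)&\text{if }\hat y<y^*<1\text{ and }d>0,\\ \Theta(M)&\text{if }\hat y<y^*<1\text{ and }d<0,\\ \Theta(M)&\text{if }y^*<\min(1,\hat y),\text{ along }M\text{ with }My^*\notin\mathbb Z.\end{cases}$$

**Remark 2.** For arbitrary providers, lower all fees in proportion until $y^*$ falls just below $1$. By Lemma 5.b and Theorem 2.ii, the least revenue then has order $\sqrt M$ if $\tilde y<y^*$, and order $M$ if $\tilde y>y^*$ and $My^*\notin\mathbb Z$.

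## VIII. Zero discount regime

When all $p_i=0$, the integrand in (7) is positive, so a war hurts everyone. Only its credibility matters.

**Corollary 2.** *Let $p_i=0$ for all $i$.*

*i. For identical providers, $F_M=\Theta(\sqrt M)$ if $\gamma/\lambda<1-1/N$, and $F_M=0$ otherwise.*

*ii. Let $N=2$, $\gamma_1\le\gamma_2$ and $\gamma_1(1/\lambda_1+1/\lambda_2)<1$. Then $F_M=\Theta(\sqrt M)$ if*
$$\frac{\gamma_2}{\gamma_1}<\frac{\lambda_1+\lambda_2}{\lambda_1+\lambda_2u_{\min}/u_{\max}} .$$
*Under the opposite strict inequality, $F_M=\Theta(M)$ along $M$ with $My^*\notin\mathbb Z$.*

*Proof.* In case i, $y^*=cN/(N-1)$. In case ii, with $j\ne i$,
$$\theta_i(\emptyset)=\frac{\gamma_i(\lambda_1+\lambda_2)}{\lambda_1\lambda_2},\qquad\theta_i(\mathcal N)=\frac{\gamma_i(\lambda_j+\lambda_iu_{\min}/u_{\max})}{\lambda_1\lambda_2}.$$
Apply Corollary 1. ∎

## IX. Numerical Results

We evaluate the formulas at parameters used in [1, Fig. 2]: ten identical providers, $u_{\min}=1$, $u_{\max}=10$ and $p=\lambda$. Then $y^*=1.1c$ and $\hat y=1001c/991$. When $y^*<1$, the fluid threshold equilibrium yields revenue $0.9c\ln(1/y^*)$ per viewer.

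| $c=\gamma/\lambda$ | $y^*$ | Revenue of the threshold equilibrium | $F_M$ |
|---|---|---|---|
| 0.01 | 0.011 | $0.041M$ | $\Theta(M)$ |
| 0.1 | 0.11 | $0.199M$ | $\Theta(\sqrt M)$ |
| 0.5 | 0.55 | $0.269M$ | $\Theta(\sqrt M)$ |
| 0.7 | 0.77 | $0.165M$ | $\Theta(\sqrt M)$ |
| 0.95 | 1.045 | $0$ | $0$ |

For $c>1/11$, the integrand in (7) is positive. For $c=0.01$, its two terms integrate over $[\hat y,1]$ to less than $0.05$ and more than $0.08$ respectively, so $d<0$. All three regimes therefore occur.

## X. Conclusions

The total viewcount determines what providers can still earn, but it does not determine what they can enforce. For identical providers who do not discount and have $y^*<1$, reacting to individual viewcounts lowers the least equilibrium revenue from order $M$ to order $\sqrt M$.

*Practical implications.* Our results concern the equilibrium that is worst for the platform, and do not predict that providers will find it. They show that a revenue estimate from the fluid model can rest on providers ignoring public information. They also show that unequal fees can protect revenue. For two equally popular providers without discounting, a fee ratio of two already violates the condition of Corollary 2.ii.

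*Future works.* We have not determined the constant in the square root law, or whether public marks can be dispensed with. The classification leaves out the boundary cases $\hat y=y^*$ and $d=0$, and integer values of $My^*$ in its last line. It is only partial for three or more unequal providers with $\tilde y<\hat y$.

## Appendix

### Proof of Lemma 5

a) The war down to $\lceil M\hat y\rceil$ is an equilibrium by Lemma 4.iii. The function $y^{p_i/H}d_i(y;\hat y)$ vanishes at $\hat y$ and is positive at $1$. Its derivative changes sign at most once, from positive to negative. It is therefore positive on $(\hat y,1]$. By Lemma 4.ii, any $\underline y\in(\hat y,y^*)$ will do.

b) Choose $y\in(\tilde y,y^*)$ different from all the numbers $\theta_i(S)$. The map $S\mapsto\{i:\theta_i(S)<y\}$ is monotone, and some set with at least two members is contained in its own image. Iterating gives a fixed point $S$ with $|S|\ge2$.

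Fix a small $\epsilon>0$ with $\underline y:=y+\epsilon<y^*$. Prescribe promotion by $S$ at levels in $(My,M\underline y]$, peace at all other levels up to $My^*$, and any stable set at each higher level.

By (3) and (6), $S$ is stable on $(My,M\underline y]$ if $\epsilon$ is small. At these levels, for every $i$,
$$\varphi_i/k=(b_i-\ell_i)(1-r_i-\alpha_i)-\alpha_i\sum_{j\in S\setminus\{i\}}(h_j-\ell_j)\le-\kappa .$$
By (3), the excess is nonpositive up to level $My^*$. Since $T_i$ is nondecreasing in $w_i$, (5) shows that peace is stable wherever it is prescribed. So the profile is an equilibrium.

The product of the factors $ak/(p_i+ak)$ over levels above $My$ is at least $e^{-p_i/(Ly)}$. Hence (3) gives $\xi_{k,i}\le-3\delta M$ on $[M\underline y,My^*]$, for some $\delta>0$. Each further level changes the excess by at most $C$. The profile is thus a threat when $C(1-y^*)\le\delta$.

Under a common rescaling of the fees, keep $y/y^*$ and $\epsilon/y^*$ fixed. Then $\delta$ and $C$ can be chosen uniformly for $y^*\in[1/2,1)$. Take $\epsilon_0=\min(1/2,\delta/C)$. ∎

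### Proof of Lemma 6

Let $B(y)$ be the matrix with columns $(1-c_j/y)e_j-\alpha$. Its determinant is a polynomial in $1/y$ with leading coefficient $\prod_j(-c_j)\ne0$. Choose $y_1\in(\underline y,y^*)$ with $B(y_1)$ invertible.

We choose a large $\Theta$, then a small $\pi_0\le1/2$, then a small $\epsilon\le\pi_0/\Theta$. Put $n=\lfloor\epsilon M\rfloor$ and $m=k_1-n\ge M\underline y$. The vector $\Delta=\alpha m-Q_m$ has entries in $[\delta M,CM]$.

*Step 1: $N+1$ equilibria.* For $j=0,\dots,N$, define a profile of $\Gamma_{k_1}$ as follows. During the first $n$ views only $j$ promotes, or nobody if $j=0$. Play then switches to the equilibrium with payoff $Q_m$ with probability $\pi$, and to peace otherwise. For $j=0$, take $\pi=\pi_0$. For $j\ge1$, take
$$\pi=\pi_0-\frac\Theta M(X_j-n\chi_j)\in[0,1],\qquad\chi_j=\frac{h_j}{L+h_j-\ell_j}\in(0,1),$$
where $X_j$ counts the views of content $j$ among the $n$.

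Rates are constant during these views, so the contents viewed are independent of each other and of the times. At level $k\in[m,k_1]$, before the lottery, the continuation payoff is therefore
$$W_i=V_{k,i}-\bar\pi\,\beta_{k,i}\Delta_i,\qquad\beta_{k,i}=\prod_{l=m+1}^k\frac{al}{p_i+al}\ge\kappa .$$
Here $\bar\pi$ is the conditional mean of $\pi$, and $V_k$ is the payoff if peace were certain to follow.

Both $V_{k,i}$ and $\beta_{k,i}\Delta_i$ change by at most $C$ per level, with $C$ independent of $\Theta$, $\pi_0$ and $\epsilon$. For $j\ge1$, a view of content $j$ lowers $\bar\pi$ by $\Theta(1-\chi_j)/M$, and any other view raises it by $\Theta\chi_j/M$. Thus $s_j\ge\kappa\Theta-C$, and $s_i\le C-\kappa\Theta$ for $i\ne j$. So (2) holds for large $\Theta$.

For $j=0$ we have $V_k=\alpha k$ and $\beta_{k,i}\le\beta_{k-1,i}$. Hence $s_i\le1-r_i-\alpha_i<0$, and (2) holds again.

*Step 2: the ball.* Let $P^j$ be the payoffs of these equilibria. Each is the payoff of $n$ levels of constant play followed by $\alpha m-\pi_0\Delta$. Along this recursion the excess is $O((\pi_0+\epsilon)M)$. Summing (3) gives, for $j\ge1$,
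$$P^j-P^0=n\Big[\frac{h_j-\ell_j}{L+h_j-\ell_j}\,B(y_1)e_j+O(\pi_0+\epsilon)\Big].$$
For small $\pi_0$ and $\epsilon$, the simplex with vertices $P^0,\dots,P^N$ therefore contains a ball of radius $\kappa M$.

Now play a lottery over these vertices with probability $\Lambda/(\kappa\sqrt M)$, and peace otherwise. The resulting payoffs cover a ball of radius $\Lambda\sqrt M$. By Lemma 3.iii, its center is $\alpha k_1+O(\sqrt M)$ and the expected revenue is $O(\sqrt M)$. ∎
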